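\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ux}{\underline{x}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{Retirement Planning with Time-Varying Minimum Guarantees and Age-Dependent Mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

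\begin{document}
\maketitle

\begin{abstract}
This article studies a retirement fund whose manager chooses the benefit rate and the portfolio in a Black--Scholes market, subject to a floor on benefits and a floor on wealth. Ren, Wang, Wong and Yam solved this problem for constant floors and constant mortality, and left the time-dependent problem with general utilities open. We treat any continuous force of mortality and any financeable pair of positive deterministic floors, the benefit floor being continuous and the wealth floor locally Lipschitz. The utility of benefits is $C^1$, increasing and strictly concave, with marginal utility vanishing at infinity. The running utility of wealth is nondecreasing and locally Lipschitz, and need not be concave. If the utility along the floors is integrable and the value grows sublinearly in wealth, we prove that the value function is a strictly concave classical solution of the Hamilton--Jacobi--Bellman equation, and that there is a unique optimal strategy, given in feedback form. Under an explicit power growth condition, it is the only such solution of power growth that satisfies the boundary conditions at the floor. We also determine exactly the dates at which the marginal value of wealth at the floor is finite. The answer is an integral test that involves only the two floors and the interest rate.

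\medskip
\noindent\textbf{Keywords:} retirement planning; state constraints; age-dependent mortality; HJB equation; obstacle problem

\noindent\textbf{Mathematics Subject Classification:} 49L12; 35R35; 91G05; 91G10
\end{abstract}

\section{Introduction}

A retirement fund has to pay an income for several decades. Over such a period a guarantee fixed in nominal terms loses much of its value, so it is natural to index it, while the capital that the fund must hold may follow a different schedule. The retiree also ages, and the force of mortality rises roughly exponentially. Both effects make the manager's problem depend on time.

\subsection{A Model with Time-Varying Guarantees}

We use the model of Ren, Wang, Wong and Yam \cite{RWWY} with time-dependent data. The manager pays benefits at rate $b$ and invests a proportion $\pi$ of the fund in a risky asset, so that
\begin{equation}\label{eq:X}
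\md X(s)=[r+\sigma\theta\pi(s)]X(s)\,\md s-b(s)\,\md s+\sigma\pi(s)X(s)\,\md W(s).
\end{equation}
Here $r>0$ is the interest rate net of fees, $\sigma>0$ is the volatility and $\theta>0$ is the market price of risk. The manager maximizes
\begin{equation}\label{eq:objective}
\begin{split}
\mE\bigg[&\int_0^{\tau_d}e^{-\rho s}\big(U_{c,1}(b(s))+U_{m,1}(\kappa_1X(s))\big)\md s\\
&+e^{-\rho\tau_d}\big(U_{c,2}((1-\kappa_2)X(\tau_d))+U_{m,2}(\kappa_2X(\tau_d))\big)\bigg].
\end{split}
\end{equation}
The four terms are the utilities of benefits, running fees, the bequest and the terminal fee. The discount rate is $\rho\ge0$. The time of death $\tau_d$ is independent of $W$ and has force of mortality $\lambda(\cdot)$. The guarantees are
\begin{equation}\label{eq:constraints}
b(s)\ge b_0(s),\qquad X(s)\ge m(s),
\end{equation}
where $b_0$ and $m$ are deterministic functions.

\subsection{Related Works}

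The closest work is \cite{RWWY}. For constant $\lambda$, $b_0$ and $m$, it shows that the value function is a classical solution of an ordinary Hamilton--Jacobi--Bellman (HJB) equation and constructs an optimal feedback. It finds two regimes, which it treats by different methods: the marginal value at the floor is finite if $m>b_0/r$ and infinite otherwise. For power utility, it reduces floors with a common exponential growth rate to the constant case. Its conclusion leaves two extensions open, namely time-dependent floors with general utilities, and age-dependent mortality.

Running utility of wealth under a solvency constraint was studied earlier by Di Giacinto, Federico and Gozzi \cite{DFG}, in a stationary model without control of benefits. For a time-dependent model of this kind with portfolio constraints, Federico \cite{F} showed that the value function is a continuous viscosity solution. Classical solutions of time-dependent equations were obtained by Federico, Gassiat and Gozzi \cite{FGG}, for smooth concave running utility and an absorbing boundary at zero wealth, and by Bensoussan, Cheung, Li and Yam \cite{BCLY}, for a fund with running fees and no guarantees. Tian and Zhu \cite{TZ} prove smoothness when the constraint is a bound on the risky position.

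When utility does not depend on running wealth, duality turns a wealth floor into a linear optimal stopping problem; see He and Pag\`es \cite{HP} and El Karoui and Jeanblanc-Picqu\'e \cite{EJ}. Our auxiliary equation is a semilinear version of that problem. Ha, Jeon and Kim \cite{HJK} consider a time-dependent floor on continuation utility under power preferences, and characterize the dates at which their free boundary is finite by a running record condition.

\subsection{Contributions}

\subsubsection{Our Results}

We settle both extensions at once. Under Assumptions \ref{a:data}--\ref{a:finite}, which are the hypotheses listed in the abstract, Theorem \ref{thm:main} shows that the value function $V$ is a classical solution of the parabolic HJB equation and that its feedback is the unique optimal strategy. Under the growth condition \eqref{eq:G}, the theorem also gives uniqueness for the boundary value problem in a power growth class. The hypotheses are weaker than those of \cite{RWWY} even for constant data; see Remark \ref{rmk:compare}.

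With moving floors the fund can pass from one boundary regime to the other, possibly infinitely often. Let $\ux(t)$ be the least wealth that finances all guarantees after time $t$. Let $A(t)$ be the discounted capital that the guarantees release during $[0,t]$; both are defined in \eqref{eq:floor}. Under Assumptions \ref{a:data}--\ref{a:finite}, Theorem \ref{thm:test} states that, for every $t$,
\begin{equation}\label{eq:test}
V_x(t,\ux(t)+)<\infty\iff
\int_0^1\Big(\frac1s\log^+\frac{1}{A(t+s)-A(t)}\Big)^{1/2}\md s<\infty .
\end{equation}
For constant floors, the condition on the right is $m>b_0/r$. An integral of the same form appears in Shishkov and V\'eron \cite{ShV}, as a sufficient condition for the localization of singularities of a heat equation with fading superlinear absorption. Their proof uses local energy estimates, whereas ours uses comparison arguments.

\subsubsection{Our Methodology}

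As in \cite{BJP,BCLY,RWWY}, we take wealth as a function of marginal value as the unknown. It solves an obstacle problem that covers both regimes, and we never need regularity of its free boundary. Three further steps are required.

First, we solve truncated problems by penalization and bound their solutions by the value function itself. The truncation is removed by a uniform integrability argument adapted from Kramkov and Schachermayer \cite{KS}. Second, the marginal value at the floor may be finite at some dates and infinite at others. In the verification argument, the term containing it cancels against the local time of wealth at the floor. Third, the coefficients of the obstacle problem are only measurable. We show that the optimal risky position nevertheless has modulus of continuity $(d\log(1/d))^{1/2}$, which is enough for the criterion of Yamada and Watanabe \cite{YW}.

\subsection{Outline}

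Section \ref{sec:form} formulates the problem. Section \ref{sec:dp} gives the HJB equation and the verification theorem. Section \ref{sec:exist} proves the main theorem, and Section \ref{sec:test} proves the integral test. Section \ref{sec:ex} treats constant and indexed floors and bounds the optimal strategy. Section \ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Let $(\Omega,\mathcal F,\mathbb F,\mP)$ satisfy the usual conditions and carry an $\mathbb F$-Brownian motion $W$. Put $k:=\theta^2/2$, and define $\mQ_T$ by $\md\mQ_T/\md\mP=e^{-\theta W(T)-kT}$. The letter $C$ denotes a constant that may change from line to line.

A progressively measurable pair $(b,\pi)$ is \emph{admissible} for $(t,x)$ if $|b|+\pi^2$ is a.s.\ locally integrable and \eqref{eq:constraints} holds on $[t,\infty)$, where $X$ solves \eqref{eq:X} with $X(t)=x$. As in \cite{RWWY}, we integrate out $\tau_d$ in \eqref{eq:objective} and study
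\begin{equation}\label{eq:V}
V(t,x):=\sup_{(b,\pi)}\mE\int_t^\infty\frac{\Lambda(s)}{\Lambda(t)}\big[U_1(b(s))+U_2(s,X(s))\big]\md s,
\qquad \Lambda(s):=e^{-\rho s-\int_0^s\lambda},
\end{equation}
where $U_1:=U_{c,1}$ and
\[
U_2(s,x):=U_{m,1}(\kappa_1x)+\lambda(s)\big[U_{c,2}((1-\kappa_2)x)+U_{m,2}(\kappa_2x)\big].
\]

Define
\begin{equation}\label{eq:floor}
\begin{gathered}
B(t):=\int_0^te^{-rs}b_0(s)\,\md s,\qquad N(t):=e^{-rt}m(t)+B(t),\qquad \bar N(t):=\sup_{s\ge t}N(s),\\
\ux(t):=e^{rt}\big(\bar N(t)-B(t)\big),\qquad A(t):=\bar N(0)-\bar N(t).
\end{gathered}
\end{equation}

\begin{assumption}\label{a:data}
On $[0,\infty)$, the functions $\lambda\ge0$ and $b_0>0$ are continuous and $m>0$ is locally Lipschitz. Moreover, $\ux(0)<\infty$.
\end{assumption}

\begin{assumption}\label{a:utility}
(i) $U_1\in C^1((0,\infty))$ is increasing and strictly concave, with $U_1'(\infty)=0$.
(ii) $U_2$ is continuous on $[0,\infty)\times(0,\infty)$, nondecreasing in $x$, and Lipschitz in $x$ on each compact set.
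\end{assumption}

For $t<t'$ we have $0\le A(t')-A(t)\le\max_{[t,t']}N-N(t')$. Hence $A$ is nondecreasing and locally Lipschitz, with a finite limit $A_\infty$. We fix a nonnegative, locally bounded Borel version $a$ of $A'$. It can be discontinuous even when the floors are smooth.

We measure wealth and benefits by their discounted excess over the floors:
\[
Y(s):=e^{-rs}(X(s)-\ux(s)),\quad c(s):=e^{-rs}(b(s)-b_0(s)),\quad \zeta(s):=e^{-rs}\sigma\pi(s)X(s).
\]
We call $Y$ the \emph{surplus}. It satisfies
\begin{equation}\label{eq:Y}
\md Y=(a-c)\,\md s+\zeta\,(\theta\,\md s+\md W),\qquad Y(t)=y:=e^{-rt}(x-\ux(t)).
\end{equation}

\begin{lemma}\label{lem:floor}
Under Assumption \ref{a:data}, admissible strategies exist if and only if $x\ge\ux(t)$, and \eqref{eq:constraints} is equivalent to $c\ge0$, $Y\ge0$. For every admissible strategy, every stopping time $\tau$ with values in $[t,T]$ and every $p\in(0,1)$,
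\begin{equation}\label{eq:budget}
\mE^{\mQ_T}\Big[Y(\tau)+\int_t^\tau c\,\md s\Big]\le y+A_\infty,\qquad
\mE\,Y(\tau)^p\le(y+A_\infty)^pe^{kpT/(1-p)} .
\end{equation}
\end{lemma}

The first half of the next assumption makes the expectation in \eqref{eq:V} well defined.

\begin{assumption}\label{a:finite}
$\int_0^\infty\Lambda(s)\big(|U_1(b_0(s))|+|U_2(s,\ux(s))|\big)\md s<\infty$, and $V(0,x)/x\to0$ as $x\to\infty$.
\end{assumption}

An explicit sufficient condition is that, for some $\gamma\in(0,1)$ and all $t\ge0$, $b\ge b_0(t)$, $x\ge\ux(t)$,
\begin{equation}\label{eq:G}
\begin{gathered}
|U_1(b)|\le C(1+b^\gamma),\qquad |U_2(t,x)|\le C(1+\lambda(t))(1+x^\gamma),\\
\rho+\liminf_{s\to\infty}\lambda(s)>\delta_\gamma:=r\gamma+\frac{k\gamma}{1-\gamma}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:G}
Assumptions \ref{a:data}--\ref{a:utility} and \eqref{eq:G} imply Assumption \ref{a:finite} and the bound $|V(t,x)|\le C(1+x^\gamma)$. They also imply $\mE[\Lambda(\tau_j)(1+X(\tau_j)^\gamma)]\to0$ for every admissible strategy and all bounded stopping times $\tau_j\uparrow\infty$.
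\end{lemma}

Lemmas \ref{lem:floor} and \ref{lem:G} are proved in Appendix \ref{app:A}.

\begin{remark}\label{rmk:compare}
Only the values of the utilities above the floors matter. Hence the hypotheses of the existence theorems in \cite{RWWY} imply Assumptions \ref{a:data}--\ref{a:utility} and \eqref{eq:G}. Those theorems also require $U_1\in C^3$, $U_1(\infty)=\infty$, $U_2\in C^1$, $U_2'>0$, and a further Lipschitz or H\"older condition. We need none of these. Thus exponential utility, power utility with relative risk aversion above one, and kinked fee schedules are allowed. Under the Gompertz--Makeham law, $\lambda(s)\to\infty$, so the last inequality in \eqref{eq:G} holds for all parameter values.
\end{remark}

From now on, Assumptions \ref{a:data}--\ref{a:finite} are in force. Put
\begin{align*}
u_1(t,c)&:=\Lambda(t)\big[U_1(b_0(t)+e^{rt}c)-U_1(b_0(t))\big],\\
u_2(t,y)&:=\Lambda(t)\big[U_2(t,\ux(t)+e^{rt}y)-U_2(t,\ux(t))\big],
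\end{align*}
and $u(t,c,y):=u_1(t,c)+u_2(t,y)$. The function $u$ is nonnegative and nondecreasing in $(c,y)$. Inside integrals we abbreviate $u(s,c(s),Y(s))$ to $u$. With $v(t,y):=\sup_{(c,\zeta)}\mE\int_t^\infty u\,\md s$, we have
\begin{equation}\label{eq:Vv}
\Lambda(t)V(t,x)=v\big(t,e^{-rt}(x-\ux(t))\big)+\int_t^\infty\Lambda(s)\big[U_1(b_0(s))+U_2(s,\ux(s))\big]\md s .
\end{equation}
A manager who starts at time $0$ can use $c=\zeta=0$ until time $t$. Therefore $v$ is finite and
\begin{equation}\label{eq:sublinear}
0\le v(t,y)\le v(0,y)=o(y)\qquad\text{as }y\to\infty .
\end{equation}

\section{Dynamic Programming Method and Verification Theorem}\label{sec:dp}

The HJB equation of \eqref{eq:V} is
\begin{equation}\label{eq:HJB}
V_t-(\rho+\lambda(t))V+rxV_x+\sup_{b\ge b_0(t)}\{U_1(b)-bV_x\}-k\frac{V_x^2}{V_{xx}}+U_2(t,x)=0,\quad x>\ux(t).
\end{equation}
Let $b^*(t,x)$ be the maximizer in \eqref{eq:HJB}, and let $\pi^*:=-\theta V_x/(\sigma xV_{xx})$. On the floor, define $b^*$ by its limit from the right and put $\pi^*:=0$. The boundary conditions are
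\begin{equation}\label{eq:BC}
\lim_{x\downarrow\ux(t)}\frac{V_x^2}{V_{xx}}=0\ \text{ locally uniformly in }t,\qquad
b^*(t,\ux(t))\le r\ux(t)-\ux'(t)\ \text{ for a.e.\ }t.
\end{equation}
They express that a fund on the floor takes no risk and pays no more than it can afford. A \emph{regular solution} of \eqref{eq:HJB}--\eqref{eq:BC} is a solution that is continuous on $\{t\ge0,\ x\ge\ux(t)\}$ and of class $C^{1,2}$, with $V_x>0>V_{xx}$, on $\{t\ge0,\ x>\ux(t)\}$.

\subsection{The Equation for the Surplus}

We treat the problem together with its truncations. For $n\in\mathbb N\cup\{\infty\}$, the data of \emph{level $n$} are the horizon $n$ and the utilities
\[
u_1^n(t,c):=u_1(t,c\wedge n),\qquad u_2^n(t,y):=u_2(t,y\wedge n),\qquad u^n:=u_1^n+u_2^n .
\]
Let
\[
D^n(t,\xi):=\max_{c\ge0}\{u_1^n(t,c)-ce^{-\xi}\}\ge0,\qquad \xi\in\mR,
\]
and let $J^n(t,\xi)$ be the unique maximizer. Then $J^n=J^\infty\wedge n$ is continuous and nondecreasing in $\xi$, and $D^n_\xi=e^{-\xi}J^n$. Since $U_1'(b_0(t))$ is locally bounded, $J^n(t,\xi)=0$ for all sufficiently negative $\xi$, locally uniformly in $t$. When the level is fixed we omit the superscript.

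\begin{definition}\label{def:regular}
A \emph{regular solution of level $n$} is a continuous function $\phi$ on $[0,n)\times[0,\infty)$ with the following properties. The function $\hat\phi(t,\eta):=\phi(t,\eta+A(t))$ is $C^{1,2}$ on $\{\eta+A(t)>0\}$, and $\phi_y>0>\phi_{yy}$ for $y>0$. With
\[
\Xi:=-\log\phi_y,\qquad c^\phi:=J(t,\Xi),\qquad \zeta^\phi:=-\theta\phi_y/\phi_{yy},
\]
and with $\phi_t+a\phi_y$ understood as $\hat\phi_t$, we have
\begin{gather}
\phi_t+a\phi_y+D(t,\Xi)+u_2(t,y)+\tfrac\theta2\phi_y\zeta^\phi=0,\qquad y>0,\label{eq:hjb}\\
\lim_{y\downarrow0}\phi_y\zeta^\phi=0\ \text{ locally uniformly in }t,\qquad c^\phi(t,0+)\le a(t)\ \text{ for a.e.\ }t.\label{eq:bc}
\end{gather}
\end{definition}

The variable $\eta=y-A(t)=e^{-rt}x+B(t)-\bar N(0)$ is $C^1$ in $t$ and affine in $x$, and $r\ux-\ux'=b_0+e^{rt}a$. By the chain rule, \eqref{eq:Vv} therefore maps regular solutions of \eqref{eq:HJB}--\eqref{eq:BC} bijectively to regular solutions of level $\infty$. Under this map $(b^*,\pi^*)$ corresponds to $(c^\phi,\zeta^\phi)$.

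For $y\le0$ put $c^\phi(t,y):=c^\phi(t,0+)$ and $\zeta^\phi(t,y):=0$. The closed-loop equation is
\begin{equation}\label{eq:loop}
\md Y=\big(a(s)-c^\phi(s,Y)\big)\md s+\zeta^\phi(s,Y)(\theta\,\md s+\md W),\qquad Y(t)=y\ge0 .
\end{equation}

\subsection{Verification Theorem}

Put $\varrho(d):=d\log(e+1/d)$ and $\varrho(0):=0$. This function is increasing, and $\int_0^1\md z/\varrho(z)=\infty$.

\begin{theorem}\label{thm:verify}
Let $\phi$ be a regular solution of level $n$. For $t<T<n$ and $K>y\ge0$, write $\tau:=T\wedge\inf\{s\ge t:Y(s)\ge K\}$.
\begin{enumerate}
\item[(i)] For every admissible strategy, on any filtered space, there is a process $\mathcal R\ge0$, not depending on $T$ or $K$, such that
\[
\phi(t,y)\ge\mE\Big[\phi(\tau,Y(\tau))+\int_t^\tau(u+\mathcal R)\,\md s\Big].
\]
If $\mathcal R=0$ a.e., then $(c,\zeta)=(c^\phi,\zeta^\phi)(s,Y)$ a.e.
\item[(ii)] Equation \eqref{eq:loop} has a weak solution on $[t,n)$. Every solution is nonnegative and satisfies
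\[
\phi(t,y)=\mE\Big[\phi(\tau,Y(\tau))+\int_t^\tau u\,\md s\Big].
\]
\item[(iii)] Suppose that for all $T<n$ and $K>0$ there is $C$ such that
\begin{equation}\label{eq:modulus}
|\zeta^\phi(s,y)-\zeta^\phi(s,y')|^2\le C\varrho(|y-y'|),\qquad s\le T,\quad y,y'\in[0,K].
\end{equation}
Then \eqref{eq:loop} has a pathwise unique strong solution, which is a function of the increments of $W$ after time $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:B}. The theorem makes no assumption on the finiteness of $\phi_y(t,0+)$ and needs no linear growth of the feedback.

\section{Existence and Properties of the Solution to the HJB Equation}\label{sec:exist}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:data}--\ref{a:finite} hold.
\begin{enumerate}
\item[(i)] The value function $V$ is a regular solution of \eqref{eq:HJB}--\eqref{eq:BC}.
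\item[(ii)] For all $t\ge0$ and $x\ge\ux(t)$, equation \eqref{eq:X} with the feedback $(b^*,\pi^*)$ has a unique strong solution satisfying $X\ge\ux$. The resulting strategy is optimal, and every optimal strategy agrees with it $\md s\otimes\mP$-a.e.
\item[(iii)] If \eqref{eq:G} holds, then $V$ is the only regular solution of \eqref{eq:HJB}--\eqref{eq:BC} for which $|V(t,x)|/(1+x^\gamma)$ is bounded.
\end{enumerate}
\end{theorem}

Besides the maximum principle and interior Schauder estimates, the proof uses two standard facts from \cite[Chapters VI and VII]{L}, stated here with time reversed. Let
\[
Q=[t_1,t_2]\times[\xi_1,\xi_2],\qquad Q'=[t_1,t_2+\epsilon]\times[\xi_1-\epsilon,\xi_2+\epsilon],
\]
and let $g$ be bounded and measurable on $Q'$. The constants depend only on $k$, $p$, $\epsilon$, $\|g\|_\infty$ and the side lengths.
\begin{enumerate}
\item[(F1)] For $p>3$ and $f\in W^{1,2}_p(Q')$,
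\[
\|f\|_{W^{1,2}_p(Q)}\le C\big(\|f\|_{L^\infty(Q')}+\|f_t+kf_{\xi\xi}+gf_\xi\|_{L^\infty(Q')}\big).
\]
The left side controls H\"older norms of $f$ and $f_\xi$. No margin in time is needed if $f(t_2,\cdot)=0$.
\item[(F2)] Let $P\ge0$ be continuous on $Q'$ with $P_\xi\in L^2(Q')$, and put $\mathcal MP:=P_t+(kP_\xi+gP)_\xi$ in the sense of distributions. If $\mathcal MP\ge0$, then $\sup_QP\le C\iint_{Q'}P$. If $\mathcal MP\le0$ and $P(t_1,\xi)=0$ for some $\xi\in[\xi_1,\xi_2]$, then $P=0$ on $Q$.
\end{enumerate}

\subsection{Formal Derivation of the Auxiliary Equation}

Let $H(t,\xi)$ be the maximizer in
\begin{equation}\label{eq:w}
w(t,\xi):=\max_{y\ge0}\{\phi(t,y)-ye^{-\xi}\}.
\end{equation}
Then $w_\xi=e^{-\xi}H$. Where $H>0$ we have $\phi_y=e^{-\xi}$, $\phi_t=w_t$ and $\zeta^\phi=\theta H_\xi$, so \eqref{eq:hjb} reads
\[
w_t+ae^{-\xi}+D+u_2(t,H)+ke^{-\xi}H_\xi=0 .
\]
Where $H=0$ the floor binds, and the desired payment $J$ should not exceed $a$. Differentiating in $\xi$ and writing $\cL f:=k(f_{\xi\xi}-f_\xi)$, we are led to the obstacle problem
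\begin{gather}
H_t+\cL H+e^\xi\partial_\xi[u_2(t,H)]+J=\mu,\label{eq:aux}\\
0\le\mu\le a,\qquad \mu=a\ \text{ on }\{H>0\}.\label{eq:mu}
\end{gather}
Its integrated form is
\begin{equation}\label{eq:int}
w(t_1,\xi)-w(t_2,\xi)=\int_{t_1}^{t_2}\Big[ke^{-\xi}H_\xi+u_2(s,H)+D(s,\xi)+\int_\xi^\infty e^{-z}\mu(s,z)\,\md z\Big]\md s .
\end{equation}

\begin{definition}
A \emph{dual pair of level $n$} is a pair $(\phi,H)$ such that:
\begin{enumerate}
\item[(a)] $\phi$ is continuous on $[0,n)\times[0,\infty)$ and strictly increasing in $y$;
\item[(b)] $H\ge0$ belongs to $W^{1,2}_p$ on compact rectangles in $[0,n)\times\mR$ for all $p<\infty$, and $y=H(t,\xi)$ attains the maximum in \eqref{eq:w};
\item[(c)] for some measurable $\mu$ satisfying \eqref{eq:mu}, identity \eqref{eq:int} holds for all $t_1<t_2<n$ and $\xi\in\mR$.
\end{enumerate}
\end{definition}

\subsection{Reconstruction of a Regular Solution}

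\begin{proposition}\label{prop:pair}
Let $(\phi,H)$ be a dual pair of level $n$. Then $\phi$ is a regular solution of level $n$ and satisfies \eqref{eq:modulus}. Moreover:
\begin{enumerate}
\item[(i)] $H$ is nondecreasing in $\xi$, $H(t,\infty)=\infty$, and $e^{-\xi}H\to0$ as $\xi\to-\infty$, locally uniformly in $t$. The function $\Xi(t,\cdot)$ is the inverse of $H(t,\cdot)$ on $\{H(t,\cdot)>0\}$.
\item[(ii)] There is a function $\beta\ge0$, bounded on every set $[0,T]\times(-\infty,\bar\xi]$ with $T<n$, such that a.e.
\begin{equation}\label{eq:lin}
H_t+\cL H+\beta H_\xi=(a-J)\one_{\{H>0\}}\le a-J .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: Parts (i) and (ii).}
As a function of $e^{-\xi}$, $w$ is convex with the continuous subgradient $-H$. Hence $H$ is nondecreasing in $\xi$ and $w_\xi=e^{-\xi}H$. If $H(t,\cdot)\le K$, then $\phi(t,K+1)-\phi(t,K)\le(K+1)e^{-\xi}$ for all $\xi$, which contradicts (a). So $H(t,\infty)=\infty$. Comparison with $y=0$ in \eqref{eq:w} gives
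\begin{equation}\label{eq:Hbound}
e^{-\xi}H\le\phi(t,H)-\phi(t,0).
\end{equation}
For $t\le T$ and $\xi\le0$ the right side is bounded, so $H\to0$ uniformly as $\xi\to-\infty$. Then the right side tends to zero uniformly as well. The statement about $\Xi$ is proved in Step 2.

Differentiating \eqref{eq:int} gives \eqref{eq:aux}. By Assumption \ref{a:utility}(ii), $e^\xi\partial_\xi[u_2(t,H)]=\beta H_\xi$ with $\beta$ as stated. On $\{H=0\}$ the derivatives $H_t,H_\xi,H_{\xi\xi}$ vanish a.e., so $J=\mu\le a$ a.e.\ there. This proves \eqref{eq:lin}. The function $P:=H_\xi\ge0$ is continuous, and differentiating \eqref{eq:lin} gives
\begin{equation}\label{eq:P}
P_t+\big(kP_\xi+(\beta-k)P\big)_\xi=\partial_\xi\big[(a-J)\one_{\{H>0\}}\big].
\end{equation}

\textit{Step 2: Interior regularity.}
Write $\{H(t,\cdot)>0\}=(\ell(t),\infty)$, where $\ell(t)\ge-\infty$. On $\{H>0\}$ the right side of \eqref{eq:P} is $-J_\xi\le0$. By (F2), the zeros of $P(t,\cdot)$ form an open and closed subset of $(\ell(t),\infty)$. Since $H(t,\infty)=\infty$, this subset is empty.

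Thus $H(t,\cdot)$ is a $C^1$ diffeomorphism of $(\ell(t),\infty)$ onto $(0,\infty)$. Denote its inverse by $\Xi(t,\cdot)$; it is jointly continuous. By (b), for $y>0$,
\begin{equation}\label{eq:inverse}
\phi(t,y)=\min_\xi\{w(t,\xi)+ye^{-\xi}\},\qquad\text{with the minimum attained at }\xi=\Xi(t,y).
\end{equation}
Hence $\phi_y=e^{-\Xi}$, in agreement with Definition \ref{def:regular}. Also $\phi_{yy}=-e^{-\Xi}/P(t,\Xi)<0$ and $\zeta^\phi=\theta P(t,\Xi)$.

On $\{H>0\}$ the inner integral in \eqref{eq:int} equals $a(s)e^{-\xi}$. There, $\hat w:=w+A(t)e^{-\xi}$ is therefore $C^1$, with
\[
\hat w_t=-\big[ke^{-\xi}P+u_2(t,H)+D\big].
\]
By \eqref{eq:inverse}, $\hat\phi(t,\eta)=\min_\xi\{\hat w(t,\xi)+\eta e^{-\xi}\}$, with a continuous minimizer. The envelope theorem gives $\hat\phi_t=\hat w_t(t,\Xi)$. So $\hat\phi\in C^{1,2}$ and \eqref{eq:hjb} holds.

\textit{Step 3: Boundary conditions.}
If $\ell(t)=-\infty$, then $c^\phi(t,0+)=0$. Otherwise $c^\phi(t,0+)=J(t,\ell(t))$. Since $J$ is continuous and $J\le a$ a.e.\ on $\{H=0\}$, Fubini's theorem gives the second condition in \eqref{eq:bc}.

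Fix $T<T+\epsilon<n$. For $t\le T+\epsilon$ and very negative $\xi$ we have $J=0$, so the right side of \eqref{eq:P} is $\partial_\xi[a\one_{\{H>0\}}]\ge0$. By (F2) on $[0,T]\times[\xi-1,\xi]$,
\[
\sup_{t\le T}P(t,\xi)\le C\int_0^{T+\epsilon}H(s,\xi+\epsilon)\,\md s=o(e^\xi)\qquad\text{as }\xi\to-\infty .
\]
Fix $K>0$ and let $\bar\xi:=\max_{t\le T}\Xi(t,K)$. The functions $H$ and $e^{-\xi}P$, set to zero at $\xi=-\infty$, are continuous on the compact set $[0,T]\times[-\infty,\bar\xi]$. The second vanishes wherever the first does, because $H\ge0$. By compactness, $e^{-\xi}P$ is uniformly small where $H$ is small. Since $\phi_y\zeta^\phi=\theta e^{-\Xi}P(t,\Xi)$, this is the first condition in \eqref{eq:bc}. In particular $\zeta^\phi(t,0+)=0$.

\textit{Step 4: The modulus of continuity.}
By (F1) on translated rectangles, $P$ is bounded on $[0,T+\epsilon]\times(-\infty,\bar\xi+1]$. Multiply $H$ by a smooth cutoff that vanishes outside this set, has bounded derivatives, and equals one on $[0,T]\times(-\infty,\bar\xi]$. The product $G$ is bounded, vanishes at time $T+\epsilon$, and has $G_t+kG_{\xi\xi}\in L^\infty$. The heat kernel $p_s$ satisfies
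\[
\|p_s'(\cdot+d)-p_s'\|_{L^1}\le C\min\{s^{-1/2},d/s\}.
\]
Duhamel's formula and integration in $s$ therefore give
\[
|P(t,\xi)-P(t,\xi')|\le C\varrho(|\xi-\xi'|),\qquad t\le T,\quad \xi,\xi'\le\bar\xi .
\]

Let $0<y<y'\le K$, $\xi=\Xi(t,y)$ and $\xi'=\Xi(t,y')$, and suppose that $h:=|P(t,\xi)-P(t,\xi')|>0$. Start at the endpoint of $[\xi,\xi']$ where $P$ is larger, and let $d$ be the distance to the first point where $P$ has dropped by $h/2$. On this stretch $P\ge h/2$, so $y'-y=\int_\xi^{\xi'}P\ge dh/2$. Consequently
\[
h/2\le C\varrho(d)\le C\varrho\big(2(y'-y)/h\big),\qquad\text{so}\qquad
h^2\le C(y'-y)\log\Big(e+\frac{h}{2(y'-y)}\Big).
\]
Since $h$ is bounded, \eqref{eq:modulus} follows. The case $y=0$ follows by continuity.
\end{proof}

\subsection{Existence for a Fixed Horizon}

For $n\in\mathbb N$ put $q_n:=e^{-2kn}/(4n^2)$ and
\[
v_n(t,y):=\sup_{(c,\zeta)}\mE\Big[\int_t^nu^n\,\md s+2\sqrt{q_nY(n)}\Big],\qquad t\le n .
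\]
By \eqref{eq:budget}, the terminal reward is small:
\begin{equation}\label{eq:terminal}
\mE\,2\sqrt{q_nY(n)}\le n^{-1}\sqrt{y+A_\infty}.
\end{equation}
Its purpose is to force $H>n$ for large $\xi$. The nonlinear term of \eqref{eq:aux}, which carries the unbounded factor $e^\xi$, then vanishes there.

\begin{proposition}\label{prop:finite}
For each $n\in\mathbb N$ there is $H_n$ such that $(v_n,H_n)$ is a dual pair of level $n$. For $t<n$ and $y\ge0$, the value $v_n(t,y)$ is attained by a strategy that is independent of $\mathcal F_t$.
\end{proposition}

The proof is in Appendix \ref{app:C}.

\subsection{Passage to the Infinite Horizon}

Let $\bar\mP:=e^{-s}\md s\otimes\mP$. For a strategy that starts at time $t$, set $c=\zeta=Y=0$ before $t$. Fix $\bar y$ and consider all admissible strategies with initial surplus at most $\bar y$. By \eqref{eq:budget}, $\mE^{\mQ_T}\int_0^T(c+Y)\,\md s\le(1+T)(\bar y+A_\infty)$ for each $T$. Since $\mP$ and $\mQ_T$ are equivalent,
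\begin{equation}\label{eq:tight}
\bar\mP\big(\{s>K\}\cup\{c+Y>K\}\big)\to0\quad\text{as }K\to\infty,\text{ uniformly over these strategies.}
\end{equation}
The next lemma adapts the disjoint sum argument of \cite{KS}. It uses only monotonicity of $u$, not concavity.

\begin{lemma}\label{lem:UI}
Let $(c^j,\zeta^j)$ be admissible from $(t_j,y_j)$ with $y_j\le\bar y$, and put $f_j:=u(s,c^j,Y^j)$. If $\bar\mP(E_j)\to0$, then $\mE\int_0^\infty\one_{E_j}f_j\,\md s\to0$.
\end{lemma}

\begin{proof}
Otherwise these integrals exceed some $2\epsilon>0$ along a subsequence. Each $f_j$ is integrable, so we can thin the subsequence until $\mE\int\one_{E_i}f_j\,\md s\le2^{j-i}\epsilon$ for all $i>j$. The sets $E_j\setminus\bigcup_{i>j}E_i$ are disjoint, and $f_j$ has integral at least $\epsilon$ over the $j$th one.

Now add the first $l$ controls and start at time $0$ with surplus $l(\bar y+A_\infty)$. By \eqref{eq:Y}, the resulting surplus is at least $\sum_{j\le l}Y^j$. The sum is therefore admissible, and its running utility is at least $\max_{j\le l}f_j$. Hence $v(0,l(\bar y+A_\infty))\ge l\epsilon$ for all $l$, which contradicts \eqref{eq:sublinear}.
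\end{proof}

\begin{proposition}\label{prop:limit}
We have $v_n\to v$ locally uniformly on $[0,\infty)^2$, and there is $H$ such that $(v,H)$ is a dual pair of level $\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:terminal}, for $t\le n$,
\[
-\sup_{(c,\zeta)}\mE\int_t^\infty\one_{\{s>n\}\cup\{c+Y>n\}}\,u\,\md s\le v_n(t,y)-v(t,y)\le n^{-1}\sqrt{y+A_\infty}.
\]
By \eqref{eq:tight} and Lemma \ref{lem:UI}, the left side tends to zero uniformly for $y\le\bar y$. This proves the convergence, and so $v$ is continuous.

Fix $(t,y)$ and $\epsilon>0$. By \eqref{eq:tight} there is $K$ such that, for every strategy from $(t,y)$, the set $\{t\le s\le t+1,\ c\le K\}$ has $\md s\otimes\mP$-measure at least $1/2$. From $(t,y+\epsilon)$ one can raise $c$ by $\epsilon$ on $[t,t+1]$ without lowering $Y$. Hence
\[
v(t,y+\epsilon)-v(t,y)\ge\tfrac12\min_{t\le s\le t+1,\ 0\le c\le K}\big[u_1(s,c+\epsilon)-u_1(s,c)\big]>0,
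\]
which proves (a).

By \eqref{eq:Hbound}, $e^{-\xi}H_n\le v(0,H_n)+\sqrt{H_n+A_\infty}$. In view of \eqref{eq:sublinear}, $H_n$ is bounded on each set $\{\xi\le\bar\xi\}$, uniformly in $n$. The coefficients in \eqref{eq:lin} are then locally bounded, uniformly in $n$. By (F1), along a subsequence, $H_n\to H$ and $\partial_\xi H_n\to H_\xi$ locally uniformly, and $H$ is locally in $W^{1,2}_p$ for all $p$.

Passing to the limit in $v_n(t,y)-ye^{-\xi}\le v_n(t,H_n)-H_ne^{-\xi}$ gives (b) and the convergence of the maxima in \eqref{eq:w}. Along a further subsequence, the functions $\mu_n$ converge weakly$^*$ in $L^\infty([0,T]\times\mR)$ for every $T$. The limit satisfies \eqref{eq:mu}, because $H_n>0$ eventually on each compact subset of $\{H>0\}$. Finally, on each compact set $u_2^n(t,H_n)=u_2(t,H_n)$ and $D^n=D^\infty$ for large $n$. So \eqref{eq:int} passes to the limit, which gives (c).
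\end{proof}

\subsection{Verification of the Value Function}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:pair} and \ref{prop:limit} give part (i). Together with Theorem \ref{thm:verify}, they also give a unique strong solution $Y\ge0$ of \eqref{eq:loop} for $\phi=v$.

\textit{Optimality.}
Let $\tau_j:=(t+j)\wedge\inf\{s:Y(s)\ge y+j\}$, so that $\tau_j\uparrow\infty$. By Theorem \ref{thm:verify}(ii), it suffices to show that $\mE\,v(\tau_j,Y(\tau_j))\to0$. Suppose that this expectation exceeds some $\epsilon>0$ for infinitely many $j$, and fix one such $j$.

Round $\tau_j$ up to a grid, obtaining a stopping time $\tau'$. Round $Y(\tau')\wedge(y+j)$ down to the same grid, obtaining $Y'$. The pair $(\tau',Y')$ takes finitely many values. Since $v$ is continuous, $\mE\,v(\tau',Y')>\epsilon$ if the grid is fine enough.

Follow the closed-loop strategy until $\tau'$. On $\{\tau'=s',\,Y'=y'\}$, continue with the optimal control of level $n$ from $(s',y')$. This control is independent of $\mathcal F_{s'}$. The actual surplus exceeds its surplus by $Y(\tau')-Y'\ge0$, so the combined strategy is admissible. By \eqref{eq:terminal},
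\[
\mE\int_{\tau_j}^\infty u\,\md s\ge\mE\,v_n(\tau',Y')-n^{-1}\sqrt{y+j+A_\infty},
\]
which exceeds $\epsilon$ for large $n$. We obtain such a strategy from $(t,y)$ for infinitely many $j$. Since $\bar\mP(s>\tau_j)\to0$, this contradicts Lemma \ref{lem:UI}.

\textit{Uniqueness of the optimal strategy.}
Since $v\ge0$, Theorem \ref{thm:verify}(i) gives $v(t,y)\ge\mE\int_t^\infty(u+\mathcal R)\,\md s$ for every admissible strategy. An optimal strategy therefore has $\mathcal R=0$ a.e. Its surplus solves \eqref{eq:loop}, and pathwise uniqueness applies.

\textit{Part (iii).}
By Lemma \ref{lem:G}, $V$ lies in the stated class. Let $\phi$ and $\tilde\phi$ correspond through \eqref{eq:Vv} to two members of this class. Let $Y$ be a weak solution of \eqref{eq:loop} for $\phi$, and define $\tau_j$ as above. By Lemma \ref{lem:G} and Assumption \ref{a:finite}, both $\mE\,\phi(\tau_j,Y(\tau_j))$ and $\mE\,\tilde\phi(\tau_j,Y(\tau_j))$ tend to zero. Parts (ii) and (i) of Theorem \ref{thm:verify} then give
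\[
\phi(t,y)=\mE\int_t^\infty u\,\md s\le\tilde\phi(t,y).
\]
By symmetry, $\phi=\tilde\phi$.
\end{proof}

\section{Degenerate and Nondegenerate Dates: An Integral Test}\label{sec:test}

We now decide, date by date, which boundary regime occurs. We use the convention $\log^+(1/0)=\infty$.

\begin{theorem}\label{thm:test}
Under Assumptions \ref{a:data}--\ref{a:finite}, the equivalence \eqref{eq:test} holds for every $t\ge0$.
\end{theorem}

\begin{remark}
The test does not involve the utilities, the mortality law or the risky asset. The slope is finite if $A$ has a positive right derivative at $t$, and infinite if $A$ is constant just after $t$. Strict increase of $A$ is not enough for a finite slope. For example, if $A(t+s)-A(t)=\exp(-s^{-1}|\log s|^{-p})$ for small $s$, the slope is finite exactly when $p>2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $H$ be as in Proposition \ref{prop:limit}. Since $v_y=e^{-\Xi}$, the slope at the floor is finite if and only if $H(t,\cdot)$ has a zero. Shift time so that $t=0$, and subtract a constant from $A$ so that $A(0)=0$. Put
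\[
F(s,\xi):=H(s,\xi)-A(s),\qquad t_j:=64^{-j},\qquad A_j:=A(t_j),\qquad j\ge0 .
\]
As $A$ is monotone, the integral in \eqref{eq:test} is finite if and only if
\begin{equation}\label{eq:series}
\sum_{j\ge0}8^{-j}\sqrt{\log^+(1/A_j)}<\infty .
\end{equation}

\textit{Step 1: \eqref{eq:series} implies that $H(0,\cdot)$ has a zero.}
All $A_j$ are positive. Choose $\bar\xi$, $\bar\beta$ and $M$ such that $J=0$, $\beta\le\bar\beta$ and $H+A_0\le M$ on $[0,1]\times(-\infty,\bar\xi]$. Put $\epsilon_j:=2^{-j-1}A_j$. We construct $\bar\xi\ge\xi_0>\xi_1>\cdots$ such that
\begin{equation}\label{eq:induct}
F(t_j,\xi)\le-\epsilon_j\qquad\text{for }\xi\le\xi_j .
\end{equation}
A suitable $\xi_0$ exists because $H(1,-\infty)=0$. Given $\xi_j$, put $l_j:=\log(M/\epsilon_{j+1})>0$ and $p:=\sqrt{l_j/(kt_j)}$. On the strip $[t_{j+1},t_j]\times(-\infty,\xi_j]$ consider the barrier
\[
\bar F(s,\xi):=-2\epsilon_{j+1}+M\exp\big(p(\xi-\xi_j)+(kp^2+\bar\beta p)(t_j-s)\big).
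\]
It satisfies $\bar F_s+\cL\bar F+\beta\bar F_\xi\le0$.

We have $F\le\bar F$ at $s=t_j$, because $2\epsilon_{j+1}\le\epsilon_j$. The same holds at $\xi=\xi_j$, by the choice of $M$. It also holds wherever $H\le A_{j+1}/2$, since there $F\le-A_{j+1}/2\le-2\epsilon_{j+1}$. Thus $(F-\bar F)^+$ has bounded support contained in $\{H>0\}$, where $F_s+\cL F+\beta F_\xi=0$ by \eqref{eq:lin}. Testing the inequality for $F-\bar F$ with $(F-\bar F)^+$ and applying Gr\"onwall's lemma backward in time shows that $F\le\bar F$ on the strip.

Set $\xi_{j+1}:=\xi_j-\bar\beta t_j-2\sqrt{kt_jl_j}$. For $\xi\le\xi_{j+1}$ the exponent in $\bar F$ is at most $-l_j$, so \eqref{eq:induct} holds for $j+1$. Since $l_j\le C+j+\log^+(1/A_{j+1})$, condition \eqref{eq:series} shows that $\xi_j$ has a finite limit $\xi_\infty$. Then $H(t_j,\xi_\infty)\le A_j\to0$, and hence $H(0,\xi_\infty)=0$.

\textit{Step 2: a zero of $H(0,\cdot)$ implies \eqref{eq:series}.}
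By \eqref{eq:lin}, $F_s+\cL F\le0$, and $F$ is bounded below. Let $Z$ be standard normal. Mollification, It\^o's formula and Fatou's lemma give, for $s<s'$,
\[
F(s,\xi)\ge\mE\,F\big(s',\xi-k(s'-s)+\theta\sqrt{s'-s}\,Z\big).
\]
Since $H$ is nonnegative and nondecreasing in $\xi$, it follows that for every $z\in\mR$,
\begin{equation}\label{eq:harnack}
\mP(Z\ge z)\,H\big(s',\xi-ks'+\theta\sqrt{s'-s}\,z\big)\le H(s,\xi)+A(s').
\end{equation}

Suppose that $H(0,\xi^*)=0$. If some $A_j$ were zero, \eqref{eq:harnack} would give $H(t_j,\cdot)\equiv0$, which is impossible. So all $A_j$ are positive. Choose $C_0$ with $A(s)\le C_0s$ on $[0,1]$, and put $\alpha_j:=\sqrt{C_0t_jA_j}$. Then $\alpha_j\ge A_j$ and $\alpha_{j-1}\ge8\alpha_j$. For $j\ge1$ define $z_j$ and $d_j$ by
\[
\mP(Z\ge z_j)=\frac{2\alpha_j}{\alpha_{j-1}}\le\frac14,\qquad d_j:=\theta\sqrt{t_j-t_{j+1}}\,z_j-kt_j .
\]
The Gaussian tail asymptotics give $z_j\ge c_0\sqrt{\log(\alpha_{j-1}/\alpha_j)}$ with an absolute constant $c_0>0$. By \eqref{eq:harnack},
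\[
H(t_{j+1},\xi)\le\alpha_j\quad\Longrightarrow\quad H(t_j,\xi+d_j)\le\alpha_{j-1}.
\]
For every $l\ge1$, \eqref{eq:harnack} with $s=z=0$ gives $H(t_{l+1},\xi^*-k)\le2A_{l+1}\le\alpha_l$. Applying the implication for $j=l,\dots,1$, we obtain
\[
H\Big(t_1,\ \xi^*-k+\sum_{j=1}^ld_j\Big)\le\alpha_0 .
\]
Since $H(t_1,\infty)=\infty$, these partial sums are bounded above. Therefore
\[
\sum_{j\ge1}8^{-j}\sqrt{\log(\alpha_{j-1}/\alpha_j)}<\infty .
\]
Finally,
\[
\sqrt{\log(A_0/A_j)}\le\sqrt{2\log(\alpha_0/\alpha_j)}\le\sqrt2\sum_{i=1}^j\sqrt{\log(\alpha_{i-1}/\alpha_i)} .
\]
Multiplying by $8^{-j}$, summing over $j$ and exchanging the sums gives \eqref{eq:series}.
\end{proof}

\section{Examples and Bounds on the Optimal Strategy}\label{sec:ex}

\subsection{Constant Floors}

The dichotomy of \cite{RWWY} holds under every continuous force of mortality. Part (iii) below recovers the two bounds on the strategy proved there, with the same constants, under our weaker assumptions on the utilities.

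\begin{corollary}\label{cor:const}
Suppose that Assumptions \ref{a:data}--\ref{a:finite} hold and that $b_0$ and $m$ are constant. Then $\ux=\max\{m,b_0/r\}$.
\begin{enumerate}
\item[(i)] If $m>b_0/r$, then $U_1'(r\ux)<V_x(t,\ux+)<\infty$ for all $t$.
\item[(ii)] If $m\le b_0/r$, then $V_x(t,\ux+)=\infty$ for all $t$.
\item[(iii)] Suppose also that $\lambda$ is constant and \eqref{eq:G} holds. Let $p_1>0>-p_2$ be the roots of $kp(p-1)+(r-\rho-\lambda)p-r=0$. Then $V$ does not depend on $t$, $\pi^*\le\theta p_1/\sigma$, and $b^*\le kp_1(p_1+p_2)x$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $N(t)=b_0/r+e^{-rt}(m-b_0/r)$. This gives $\ux$ and $a(t)=e^{-rt}(rm-b_0)^+$. Theorem \ref{thm:test} yields (ii) and the finiteness in (i).

For the lower bound in (i), consider the $C^1$ curve $\Gamma(s):=-\log(\Lambda(s)e^{rs}U_1'(rm))$. To its right $J>a$, so $H_s+\cL H<0$ there by \eqref{eq:lin}. Passing to the coordinate $\xi-\Gamma(s)$ adds a locally bounded drift. If $H(t,\Gamma(t))=0$, the strong maximum principle and Hopf's lemma would give $H_\xi(t,\Gamma(t))>0$, which is impossible at a minimum of $H(t,\cdot)$. Hence $\ell(t)<\Gamma(t)$, which is the lower bound.

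In (iii), Theorem \ref{thm:main}(iii) shows that $V$ is invariant under time shifts. Let $h(z)$ maximize $V(x)-xe^{-z}$ over $x\ge\ux$, and let $i(z)$ maximize $U_1(b)-be^{-z}$ over $b\ge b_0$. Then
\[
e^{-rt}h\big(\xi+(r-\rho-\lambda)t\big)=H(t,\xi)+e^{-rt}\ux ,
\]
and \eqref{eq:lin} gives $k(\partial_z-p_1)(\partial_z+p_2)h\le-i$. So $e^{p_2z}(p_1h-h')$ is nondecreasing. It vanishes at $-\infty$, and therefore $h'\le p_1h$. Since $\pi^*=\theta h'/(\sigma h)$, this is the first bound. Next, $f:=h'+p_2h\ge0$ satisfies $(e^{-p_1z}f)'\le-e^{-p_1z}i/k$. Integrating over $[z,\infty)$ and using the monotonicity of $i$ gives $i\le kp_1f\le kp_1(p_1+p_2)h$.
\end{proof}

\subsection{Indexed Floors}

When the two floors grow at different rates, the regime can change at an explicit date.

\begin{corollary}
Suppose that Assumptions \ref{a:data}--\ref{a:finite} hold, with $b_0(t)=b_0(0)e^{\nu_1t}$, $m(t)=m(0)e^{\nu_2t}$ and $\nu_1,\nu_2<r$. Then $V_x(t,\ux(t)+)<\infty$ if and only if
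\[
(r-\nu_2)m(t)\ge b_0(t)\ \text{ when }\nu_1<\nu_2,\qquad
(r-\nu_1)m(t)>b_0(t)\ \text{ when }\nu_1\ge\nu_2 .
\]
\end{corollary}

\begin{proof}
We have
\[
N'(t)=e^{-rt}\big[b_0(t)-(r-\nu_2)m(t)\big],\qquad N(t)-N(\infty)=e^{-rt}\Big[m(t)-\frac{b_0(t)}{r-\nu_1}\Big].
\]
Let $\nu_1<\nu_2$. If $N'(t)>0$, then $\bar N$ is constant near $t$. If $N'(t)\le0$, then $N$ decreases on $[t,\infty)$, and $A(t+s)-A(t)$ is at least a positive multiple of $s^2$ for small $s$.

Let $\nu_1\ge\nu_2$. The set $\{N>N(\infty)\}$ is an initial interval, possibly empty. On it $N'<0$ and $\bar N=N$. After it $\bar N$ is constant. In both cases the claim follows from Theorem \ref{thm:test}.
\end{proof}

\subsection{Comparison with the Merton Proportion}

The numerical experiments in \cite{RWWY} indicate that, for power utility, the constrained proportion never exceeds the unconstrained one. This holds for all floors and mortality laws considered here. For terminal wealth problems without floors, it is known that the value function inherits bounds on relative risk aversion; see \cite{KSi}.

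\begin{proposition}
Suppose that Assumptions \ref{a:data}--\ref{a:finite} hold. Let $R>0$, and let $\Phi$ be a primitive of $x^{-R}$ on $(0,\infty)$. If $U_1\circ\Phi^{-1}$ and all the functions $U_2(t,\Phi^{-1}(\cdot))$ are concave, then $0<\pi^*(t,x)\le\theta/(\sigma R)$ for $x>\ux(t)$.
\end{proposition}

\begin{proof}
The power mean $S(x_1,x_2):=\Phi^{-1}\big(\tfrac12\Phi(x_1)+\tfrac12\Phi(x_2)\big)$ is smooth, increasing, concave and homogeneous of degree one. Hence $\nabla S(x)\cdot x'\ge S(x')$, with equality for $x'=x$.

Take admissible strategies $(b^i,\pi^i)$ from $(t,x_i)$, $i=1,2$. By It\^o's formula and concavity, $X:=S(X^1,X^2)\ge m$ solves \eqref{eq:X} for a strategy with
\[
b\ge\nabla S(X^1,X^2)\cdot(b^1,b^2)\ge S(b^1,b^2)\ge b_0 .
\]
By hypothesis, its reward is at least the average of the two rewards. So $V(t,\Phi^{-1}(\cdot))$ is midpoint concave, and by continuity it is concave. This means $xV_{xx}+RV_x\le0$, which is the upper bound. Positivity follows from $V_x>0>V_{xx}$.
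\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{a:data}--\ref{a:finite}, the retirement problem with age-dependent mortality and deterministic moving floors has a classical value function and a unique optimal strategy. One obstacle problem describes both boundary regimes, and the integral test \eqref{eq:test} determines which one holds at each date.

For constant data and smoother utilities, \cite{RWWY} also obtains a third derivative of the value function and exact rates for its derivatives at the floor. We have not extended these refinements to the time-dependent problem. Random floors, such as guarantees linked to realized inflation, are also outside the scope of this article.

\begin{thebibliography}{99}
\bibitem{BCLY} A. Bensoussan, K. C. Cheung, Y. Li and S. C. P. Yam. Inter-temporal mutual-fund management. \emph{Math. Finance} 32 (2022), 825--877.
\bibitem{BJP} A. Bensoussan, B.-G. Jang and S. Park. Unemployment risks and optimal retirement in an incomplete market. \emph{Oper. Res.} 64 (2016), 1015--1032.
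\bibitem{DFG} M. Di Giacinto, S. Federico and F. Gozzi. Pension funds with a minimum guarantee: a stochastic control approach. \emph{Finance Stoch.} 15 (2011), 297--342.
\bibitem{EJ} N. El Karoui and M. Jeanblanc-Picqu\'e. Optimization of consumption with labor income. \emph{Finance Stoch.} 2 (1998), 409--440.
\bibitem{F} S. Federico. A pension fund in the accumulation phase: a stochastic control approach. \emph{Banach Center Publ.} 83 (2008), 61--83.
\bibitem{FGG} S. Federico, P. Gassiat and F. Gozzi. Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation. \emph{Finance Stoch.} 19 (2015), 415--448.
\bibitem{HJK} G. Ha, J. Jeon and T. Kim. Consumption and investment when welfare floors change over time. arXiv:2610.09263, 2026.
\bibitem{HP} H. He and H. F. Pag\`es. Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom. Theory} 3 (1993), 663--696.
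\bibitem{KS} D. Kramkov and W. Schachermayer. Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 13 (2003), 1504--1516.
\bibitem{KSi} D. Kramkov and M. S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 16 (2006), 1352--1384.
\bibitem{L} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{RWWY} Z. Ren, S. Wang, T. K. Wong and S. C. P. Yam. Retirement planning with minimum guarantees for both beneficiaries and fund managers. arXiv:2610.06504, 2026.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{ShV} A. Shishkov and L. V\'eron. The balance between diffusion and absorption in semilinear parabolic equations. \emph{Rend. Lincei Mat. Appl.} 18 (2007), 59--96.
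\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{TZ} W. Tian and Z. Zhu. Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016, 2022.
\bibitem{YW} T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.
\end{thebibliography}

\appendix

\section{Proofs for the Statements in Section \ref{sec:form}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:floor}}

The process $M(s):=e^{-rs}X(s)+B(s)$ satisfies $\md M=-c\,\md s+\zeta(\theta\,\md s+\md W)$, and the wealth constraint reads $M\ge N$. For an admissible strategy, $M$ is thus a nonnegative $\mQ_T$-supermartingale on $[t,T]$. Hence $M(s)\ge N(T)$ for all $T\ge s$, that is, $Y=M-\bar N\ge0$. Conversely, $Y\ge0$ implies $X\ge m$. If $y\ge0$, the control $c=\zeta=0$ is admissible.

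The process $Y+\int_t^\cdot c\,\md s+A_\infty-A$ is a nonnegative $\mQ_T$-local martingale, which gives the first inequality in \eqref{eq:budget}. The second follows from H\"older's inequality, since $\mE[(\md\mQ_T/\md\mP)^{-p/(1-p)}]=e^{kpT/(1-p)^2}$. \qed

\subsection{Proof of Lemma \ref{lem:G}}

By \eqref{eq:G} there is $\epsilon>0$ such that $\Lambda(s)/\Lambda(t)\le Ce^{-(\delta_\gamma+2\epsilon)(s-t)}$ for all $s\ge t\ge0$. Since $\lambda\Lambda\le-\Lambda'$, integration by parts gives
\[
\int_t^\infty(1+\lambda(s))\frac{\Lambda(s)}{\Lambda(t)}e^{\delta_\gamma(s-t)}\,\md s\le C .
\]
For $p\in(0,1)$, It\^o's formula shows that
\[
e^{-\delta_p(s-t)}X(s)^p+p\int_t^se^{-\delta_p(s'-t)}bX^{p-1}\,\md s'
\]
is a nonnegative supermartingale. Take $p=\gamma$ and use $b^\gamma\le\gamma bX^{\gamma-1}+X^\gamma$. This gives
\[
\mE\int_t^\infty\frac{\Lambda(s)}{\Lambda(t)}\big[b^\gamma+(1+\lambda)(1+X^\gamma)\big]\md s\le C(1+x^\gamma)
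\]
for every admissible strategy. As $b\ge b_0$ and $X\ge\ux$, Assumption \ref{a:finite} and the bound on $V$ follow.

Now choose $p\in(\gamma,1)$ with $\gamma\delta_p/p\le\delta_\gamma+\epsilon$. Then
\[
\Lambda(\tau_j)X(\tau_j)^\gamma\le Ce^{-\epsilon\tau_j}\big(e^{-\delta_p\tau_j}X(\tau_j)^p\big)^{\gamma/p},
\]
and the last claim follows from H\"older's inequality and optional stopping. \qed

\section{Proof of Theorem \ref{thm:verify}}\label{app:B}

\textit{Part (i).}
For $y'>0$ put
\[
\mathcal R(s,y',c,\zeta):=\big[D(s,\Xi)-u_1(s,c)+c\phi_y\big]+\tfrac12|\phi_{yy}|(\zeta-\zeta^\phi)^2\ge0,
\]
where $\Xi$, $\zeta^\phi$ and the derivatives of $\phi$ are evaluated at $(s,y')$. It\^o's formula for $\hat\phi$ and equation \eqref{eq:hjb} show that, for $\epsilon>0$,
\[
\phi(s,Y(s)+\epsilon)+\int_t^s\big[u(s',c,Y+\epsilon)+\mathcal R(s',Y+\epsilon,c,\zeta)\big]\md s'
\]
is a local martingale. Up to $\tau$ it is bounded below, so it is a supermartingale. Let $\epsilon=1/j\to0$. Fatou's lemma gives the inequality, with $\mathcal R(s):=\liminf_j\mathcal R(s,Y+1/j,c,\zeta)$.

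Suppose that $\mathcal R(s)=0$. If $Y(s)>0$, both controls equal their feedback values. If $Y(s)=0$ and $\phi_y(s,0+)<\infty$, then $c$ is the maximizer in $D(s,\Xi(s,0+))$, so $c=c^\phi(s,0)$. If $Y(s)=0$ and $\phi_y(s,0+)=\infty$, then $c=0=c^\phi(s,0)$. Finally, $\zeta=0$ a.e.\ on $\{Y=0\}$ by the occupation times formula.

\medskip
\textit{Part (ii): existence.}
While a solution is negative, its diffusion coefficient vanishes and its drift is nonnegative by \eqref{eq:bc}. Hence no solution becomes negative.

The coefficients of \eqref{eq:loop} are Borel, locally bounded and continuous in $y$. For $\zeta^\phi$ near $y=0$ this follows from \eqref{eq:bc}, since $\phi_y(s,y)\ge\phi_y(s,1)$ for $y\le1$. Replace $y$ by $y\wedge K$ in the coefficients and set them to zero after time $T$. Bounded Borel coefficients that are continuous in $y$ admit a weak solution \cite[Theorem 6.1.7]{SV}.

These solutions are nonnegative and satisfy \eqref{eq:budget}. So their suprema over each compact interval are bounded in probability, uniformly in $K$ and $T$. Their laws are therefore tight as $K\to\infty$ and $T\uparrow n$. By continuity of the coefficients in $y$, each limit point solves the martingale problem for \eqref{eq:loop}.

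\medskip
\textit{Part (ii): the identity.}
Let $Y$ solve \eqref{eq:loop}. Let $L^\epsilon$ be its local time at level $\epsilon$, in the version that is right-continuous in $\epsilon$ \cite[Theorem VI.1.7]{RY}. Tanaka's formula gives $\md(Y\vee\epsilon)=\one_{\{Y>\epsilon\}}\md Y+\frac12\md L^\epsilon$. For $\epsilon=0$ this says
\begin{equation}\label{eq:L0}
\tfrac12\,\md L^0=\one_{\{Y=0\}}\big(a(s)-c^\phi(s,0)\big)\md s .
\end{equation}
For $\epsilon>0$ apply It\^o's formula to $\phi(s,Y\vee\epsilon)$. The stochastic integrand is bounded up to $\tau$, and so
\begin{equation}\label{eq:ito}
\begin{split}
&\mE\Big[\phi(\tau,Y(\tau)\vee\epsilon)+\int_t^\tau\one_{\{Y>\epsilon\}}u\,\md s\Big]-\phi(t,y\vee\epsilon)\\
&\qquad=\mE\int_t^\tau\one_{\{Y\le\epsilon\}}\phi_t(s,\epsilon)\,\md s+\frac12\mE\int_t^\tau\phi_y(s,\epsilon)\,\md L^\epsilon .
\end{split}
\end{equation}

Let $g(s):=\lim_{\epsilon\downarrow0}(a(s)-c^\phi(s,0))\phi_y(s,\epsilon)$. For a.e.\ $s$ this is an increasing limit of nonnegative numbers. By \eqref{eq:hjb}, $a\phi_y\le-\phi_t$, so
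\[
\int_t^Ta(s)\phi_y(s,\epsilon)\,\md s\le\phi(t,\epsilon)-\phi(T,\epsilon).
\]
The right side stays bounded as $\epsilon\downarrow0$. Hence $g$ is integrable on $[t,T]$, even though $\phi_y(s,0+)$ may be infinite.

Since $D(s,\Xi)=u_1(s,c^\phi)-c^\phi\phi_y$ and $c^\phi$ is nondecreasing in $y$, equations \eqref{eq:hjb} and \eqref{eq:bc} give
\[
-\phi_t(s,\epsilon)\le g(s)+u\big(s,c^\phi(s,\epsilon),\epsilon\big)+o(1),
\]
where $o(1)$ is uniform in $s\le T$. By dominated convergence, the lower limit of the first term on the right of \eqref{eq:ito} is at least $-\mE\int_t^\tau\one_{\{Y=0\}}(g+u)\,\md s$.

For the second term, fix $\epsilon_0>0$. For $\epsilon\le\epsilon_0$ we have $\phi_y(s,\epsilon)\ge\phi_y(s,\epsilon_0)$, and the latter is continuous in $s$. Almost surely $\md L^\epsilon\to\md L^0$ weakly on $[t,\tau]$. Apply Fatou's lemma and \eqref{eq:L0}, and then let $\epsilon_0\downarrow0$. The lower limit of the second term is thus at least $\mE\int_t^\tau\one_{\{Y=0\}}g\,\md s$.

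The two terms containing $g$ cancel. Hence $\mE[\phi(\tau,Y(\tau))+\int_t^\tau u\,\md s]\ge\phi(t,y)$, and part (i) gives equality.

\medskip
\textit{Part (iii).}
Let $Y$ and $Y'$ be solutions with the same initial value and the same Brownian motion. Stop both at time $T$ or when one of them reaches $K$, and put $\Delta:=Y-Y'$. By \eqref{eq:modulus}, $\int\one_{\{\Delta>0\}}\varrho(\Delta)^{-1}\md\langle\Delta\rangle<\infty$. Since $1/\varrho$ is not integrable at $0$, the local time of $\Delta$ at $0$ vanishes \cite[Lemma IX.3.3]{RY}.

As $c^\phi$ is nondecreasing in $y$, Tanaka's formula shows that $|\Delta|$ is a nonnegative local supermartingale under $\mQ_T$. It starts at zero, so it vanishes. This is pathwise uniqueness. By part (ii) and the Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY}, the solution exists and is strong. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:C}

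Fix $n$, work with the data of level $n$, and write $q:=q_n$ and $\bar a:=\sup_{[0,n]}a$.

\medskip
\textit{Step 1: A penalized equation.}
Extend $a$ by zero outside $[0,n]$. Extend $J$ and $u_2$ as constants in $t$ beyond each end of $[0,n]$, and put $u_2:=0$ for $y\le0$. Let $a_\epsilon,J_\epsilon,u_\epsilon$ be mollifications of $a,J,u_2$ with radius $\epsilon\le1$, and let primes denote derivatives in $y$. Uniformly in $\epsilon$,
\[
0\le u_\epsilon'\le C,\quad u_\epsilon'=0\text{ for }y\ge n+1,\quad 0\le J_\epsilon\le\min\{n,Ce^{2\xi}\},\quad \partial_\xi J_\epsilon\ge0 .
\]
Let $\chi_\epsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Choose $M$ with $qe^{2M}\ge n+1+n\bar a$. Let $\omega\ge0$ be smooth, equal to $e^\xi$ for $\xi\le M$ and to $0$ for $\xi\ge M+1$. Consider
\begin{equation}\label{eq:pen}
H_t+\cL H+\omega(\xi)u_\epsilon'(t,H)H_\xi+J_\epsilon=a_\epsilon\chi_\epsilon(H),\qquad H(n,\xi)=qe^{2\xi}.
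\end{equation}

The function $\Psi:=qe^{2\xi+2k(n-t)}$ solves $\Psi_t+\cL\Psi=0$. For $G:=H-\Psi$, problem \eqref{eq:pen} takes the form
\[
G_t+\cL G+f(t,\xi,G,G_\xi)=0,\qquad G(n,\cdot)=0 .
\]
Here $f$ is smooth and is locally Lipschitz in its last two arguments, uniformly in $(t,\xi)$. Moreover $|f|\le C(1+|G_\xi|)$ with $C$ independent of $\epsilon$. The contraction principle applied to Duhamel's formula gives a local solution with $G$ and $G_\xi$ bounded and continuous. It satisfies
\[
\|G(t)\|_\infty+\|G_\xi(t)\|_\infty\le C\int_t^n(s-t)^{-1/2}\big(1+\|G_\xi(s)\|_\infty\big)\md s .
\]
By the singular Gr\"onwall lemma, the solution extends to $[0,n]$, and $|G|+|G_\xi|\le C$ uniformly in $\epsilon$. Interior estimates show that it is smooth for $t<n$.

\medskip
\textit{Step 2: Estimates.}
We claim that, uniformly in $\epsilon$,
\begin{equation}\label{eq:twosided}
(\Psi-n\bar a)^+\le H\le Ce^{2\xi},\qquad H_\xi\ge0 .
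\end{equation}
Put $g:=\omega u_\epsilon'(t,H)$, which is nonnegative and bounded uniformly in $\epsilon$. We apply the maximum principle for $\partial_t+\cL+g\partial_\xi$ four times, each time to a function that is bounded below.

First, $a_\epsilon\chi_\epsilon(H)$ is a bounded multiple of $H$ and $J_\epsilon\ge0$, so $H\ge0$. Second, $g\Psi_\xi\ge0$ gives $G_t+\cL G+gG_\xi\le\bar a$, so $G\ge-n\bar a$. Third, for large $C_1$ and $C_2$ the function $C_1e^{2\xi+C_2(n-t)}-H$ is a supersolution with nonnegative terminal value, which gives the upper bound. Fourth, $P=H_\xi$ has a positive terminal value and satisfies
\[
P_t+\cL P+gP_\xi+\big(\omega_\xi u_\epsilon'+\omega u_\epsilon''P-a_\epsilon\chi_\epsilon'\big)P=-\partial_\xi J_\epsilon\le0 .
\]
The bracket is bounded for fixed $\epsilon$, because $P$ is bounded on the support of $\omega$. Hence $P\ge0$.

By \eqref{eq:twosided}, $H\ge n+1$ for $\xi\ge M$. So the third term of \eqref{eq:pen} equals $e^\xi\partial_\xi[u_\epsilon(t,H)]$ everywhere.

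\medskip
\textit{Step 3: Removal of the penalty.}
Apply (F1) to $G$. Along a sequence $\epsilon\to0$, the solutions converge weakly in $W^{1,2}_p$ on compact rectangles in $[0,n]\times\mR$, and locally uniformly together with their $\xi$-derivatives. Call the limit $H$. Along a subsequence, the right sides of \eqref{eq:pen} converge weakly$^*$ to some $\mu$, which satisfies \eqref{eq:mu}. The nonlinear term converges in the sense of distributions. Thus $H$ satisfies \eqref{eq:aux}, \eqref{eq:twosided} and $H(n,\xi)=qe^{2\xi}$.

\medskip
\textit{Step 4: The dual pair.}
Define $w$ by \eqref{eq:int} with $t_2=n$ and $w(n,\xi):=qe^\xi$. Then $w$ is continuous and nonnegative. By \eqref{eq:aux}, the integrand in \eqref{eq:int} has $\xi$-derivative $-e^{-\xi}H_t$. Hence $w_\xi=e^{-\xi}H$. Put
\[
\phi(t,y):=\inf_\xi\{w(t,\xi)+ye^{-\xi}\}\ge0 .
\]
The expression in braces has $\xi$-derivative $e^{-\xi}(H-y)$, so the infimum is attained at every $\xi$ with $H(t,\xi)=y$. This proves \eqref{eq:w}, with maximizer $H(t,\xi)$.

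By \eqref{eq:twosided}, a minimizer exists for every $y>0$, and it stays bounded when $y$ ranges over a compact subset of $(0,\infty)$. Hence $\phi$ is strictly increasing in $y$, and continuous for $y>0$. The function $\phi(t,0)=w(t,0)-\int_{-\infty}^0e^{-\xi}H\,\md\xi$ is continuous, and
\[
0\le\phi(t,y)-\phi(t,0)\le\inf_\xi\{Ce^\xi+ye^{-\xi}\}\le C\sqrt y .
\]
Therefore $(\phi,H)$ is a dual pair. In addition, $\phi$ is continuous on $[0,n]\times[0,\infty)$, with $\phi(n,y)=2\sqrt{qy}$ and $\phi\le C(1+\sqrt y)$.

\medskip
\textit{Step 5: Identification of $\phi$.}
By Proposition \ref{prop:pair}, all parts of Theorem \ref{thm:verify} apply. Letting $K\to\infty$ and $T\uparrow n$ in part (i) gives $\phi\ge v_n$, by Fatou's lemma.

Let $Y$ be the strong solution of \eqref{eq:loop} on $[t,n)$. The nonnegative $\mQ_n$-local martingale $Y+\int_t^\cdot c\,\md s+A_\infty-A$ converges as $s\uparrow n$. So $\int_t^n(c+\zeta^2)\,\md s<\infty$, and the strategy is admissible once it is continued by $c=\zeta=0$ after time $n$. It is independent of $\mathcal F_t$.

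By \eqref{eq:budget} with $p=3/4$, the variables $\phi(\tau,Y(\tau))$ are bounded in $L^{3/2}$, uniformly in $K$ and $T$. We may therefore pass to the limit in Theorem \ref{thm:verify}(ii). It follows that this strategy has reward $\phi(t,y)$. Hence $\phi=v_n$, and the strategy is optimal. \qed

\end{document}
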